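\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Parameter-robust Braess--Sarazin V(1,1)-cycles on eroded coarse grids for planar linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the multigrid V-cycle for the marker and cell discretization of planar linear elasticity with Dirichlet conditions. The cycle uses rediscretized coarse operators, lowest-order transfers, and the Jacobi, mass or Vanka Braess--Sarazin relaxation of He and Li. The relaxation is assembled patchwise at the boundary and its Schur complement systems are solved exactly. The domain is any finite union of square cells, and each coarse domain is obtained by eroding the finer one by three cells. For the mass scheme with damping $3/4$ and the Vanka scheme with damping $1$, we prove that the V(1,1)-cycle converges on every such domain. On a fixed grid-aligned Lipschitz polygon, the rate is independent of the meshsize and the Lam\'e constants. In the Stokes limit, the rate is bounded by one absolute constant less than one on all domains without holes, however small their inf-sup constants. No elliptic regularity is used. The two dampings are the only possible ones. For every other damping in $(0,1]$, and for Jacobi with any damping in $(0,1)$, the V-cycle with a fixed number of smoothing steps diverges on sufficiently fine grids of the unit square, with or without erosion.
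\end{abstract}

\section{Introduction}

We study multigrid methods for the linear elasticity problem
\begin{equation}\label{eq:lame}
-\epsilon\Delta u-(\lambda+\epsilon)\nabla(\nabla\cdot u)=f\quad\text{in }\Omega\subset\mathbb R^2,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with Lam\'e constants $\epsilon,\lambda>0$. With $p=\lambda\nabla\cdot u$ and $\tau=(\lambda+\epsilon)/\lambda$, it takes the mixed form
\begin{equation}\label{eq:mixed}
-\epsilon\Delta u-\tau\nabla p=f,\qquad \tau\nabla\cdot u-\frac{\tau}{\lambda}p=0,
\end{equation}
which becomes the Stokes system at $\lambda=\infty$. The marker and cell (MAC) scheme for \eqref{eq:mixed} is free of locking \cite{RS}.

For this scheme, He and Li \cite{HL} proposed three versions of Braess--Sarazin relaxation (BSR) \cite{BS}. They are based on the Jacobi stencil and on the mass and Vanka stencils of \cite{GH}. Local Fourier analysis (LFA) gives them the smoothing factors $3/5$, $1/3$ and $7/25$, at the dampings $\omega=4/5$, $3/4$ and $24/25$, for all Lam\'e constants. In experiments with inexact Schur complement solves, the mass and Vanka V(1,1)-cycles appeared robust and the Jacobi V(1,1)-cycle did not. A smoothing factor takes no account of the boundary or of the number of levels, so it cannot decide whether such a V-cycle converges.

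The existing theory does not decide this either. Robust results for W-cycles and variable V-cycles are given in \cite{Sch,Wie,KM,HKXZ}, and they rely on elliptic regularity. Chen \cite{Chen} treats a Stokes V-cycle with one smoothing step and without full regularity, but needs nested divergence-free spaces with inherited forms. For noninherited forms, the standard V-cycle theory \cite{BPX} asks that prolongation not increase the energy. The prolongation of \cite{HL} can double it, as in cell-centered multigrid \cite{BEPS}. In that scalar setting Kwak \cite{Kwak} changes the prolongation, and Wong \cite{Wong} shows that the unchanged V-cycle can diverge for a discontinuous coefficient. Coarse spaces lying inside an unresolved domain were analyzed for scalar Galerkin problems by Kornhuber and Yserentant \cite{KY}. Rediscretized MAC hierarchies of this kind are used in practice \cite{TS}, but we know of no convergence proof for them.

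This work gives a V-cycle theory for the three schemes, with exact Schur complement solves. We keep the interior stencils and transfers of \cite{HL}, assemble the relaxation patchwise at the boundary, and let each coarse domain retreat three fine cells from the boundary of the finer one. The results are as follows.
\begin{itemize}
\item For the mass scheme with $\omega=3/4$ and the Vanka scheme with $\omega=1$, the V(1,1) error operator has its spectrum in $[-1/2,1)$ on every union of cells (Theorem \ref{thm:upper}).
\item For the same two methods, the rate on a fixed grid-aligned Lipschitz polygon is independent of $h$, $\lambda$ and $\epsilon$. For the Stokes system on domains without holes, it is also independent of the domain (Theorem \ref{thm:main}).
\item With any other $\omega\in(0,1]$, or with Jacobi and $\omega<1$, the spectral radius of the V$(m,m)$-cycle on the square grows at least like $\log(1/h)$ for each fixed $m$ (Theorem \ref{thm:div}). This also holds without erosion, and it includes the LFA-optimal Vanka damping $24/25$.
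\end{itemize}
The two good choices annihilate the sawtooth that prolongation creates in a shear. Post-smoothing then acts like the prolongator smoother of smoothed aggregation \cite{VMB}. The main step is to show that one scalar inequality between symbols controls this effect for all $\lambda$ and all domains.

Section \ref{sec:disc} defines the method. Section \ref{sec:smooth} proves the symbol inequality and the upper spectral bound, and Section \ref{sec:conv} proves the lower bound. Section \ref{sec:div} treats the other dampings, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:disc}

For integers $k\le J$ let $h_k=2^{-k}$, and put $h=h_J$. The cells of level $k$ are the closed squares of the grid $h_k\mathbb Z^2$. A \emph{grid domain} $\Omega=\Omega_J$ is the interior of a finite union of cells of level $J$.

\begin{definition}
In the \emph{eroded hierarchy}, a cell of level $k-1$ belongs to $\Omega_{k-1}$ if all cells in the concentric $8\times8$ block of level $k$ belong to $\Omega_k$.
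\end{definition}

The coarse domains may be disconnected, and they are eventually empty. Since $10-3\sqrt2>5$, induction gives
\begin{equation}\label{eq:inside}
\text{every cell of level $k$ at distance at least $5h_k$ from $\Omega^c$ belongs to $\Omega_k$.}
\end{equation}

The first displacement component lives on vertical edges, the second on horizontal edges, and the pressure on cells. An edge is \emph{active} if both adjacent cells belong to $\Omega_k$. Let $V_k$ be the space of displacements on the infinite grid that vanish on inactive edges. Inner products carry the weight $h_k^2$, transposes refer to these inner products, and $\|u\|_T^2=(Tu,u)$.

On the infinite grid, let $A$ be the five-point stencil for $-\Delta$, acting on each component, and let $B$ be the discrete divergence. The MAC Laplacian on $V_k$ is defined by
\[
(A_ku,u)=(Au,u)+(Z_ku,u).
\]
Here $Z_k$ is diagonal. Its entry at an active edge is $h_k^{-2}$ times the number of inactive edges among the two collinear neighbors. On a rectangle this is the usual ghost-value rule.

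The prolongation $P:V_{k-1}\to V_k$ is linear in the direction normal to an edge and constant along it. Thus $P^T$ is the six-point restriction of \cite{HL}. The pressure prolongation $P_p$ is piecewise constant, and
\begin{equation}\label{eq:commute}
BP=P_pB,\qquad \|BPv\|=\|Bv\|.
\end{equation}

\subsection{Braess--Sarazin relaxation}

A \emph{patch} $e$ is a $2\times2$ block of unknowns of one component, and $R_e$ denotes restriction to it. All three approximate inverses of $A$ in \cite{HL} have the form $Q=\sum_eR_e^TG^{-1}R_e$:
\begin{itemize}
\item {\bf J-BSR} (Jacobi): $G=16h_k^{-2}I$.
\item {\bf Q-BSR} (mass): $G^{-1}=\frac{h_k^2}{36}\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\otimes\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.
\item {\bf V-BSR} (Vanka): $G=4R_eAR_e^T$.
\end{itemize}
On $\Omega_k$ we keep only the active unknowns of each patch. With the corresponding principal submatrices $G_e$ of $G$ and $Z_e$ of $Z_k$, we put
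\[
Q_k=\sum_eR_e^T(G_e+4Z_e)^{-1}R_e,\qquad D_k=Q_k^{-1},\qquad D=Q^{-1}.
\]
For J-BSR and V-BSR, this gives the usual Jacobi and additive Vanka matrices of $A_k$.

\begin{lemma}\label{lem:D}
For $u\in V_k$, we have $(Du,u)+(Z_ku,u)\le(D_ku,u)\le Ch_k^{-2}\|u\|^2$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
By the additive Schwarz identity, $(D_ku,u)$ is the minimum of $\sum_e((G_e+4Z_e)u_e,u_e)$ over all splittings $u=\sum_eu_e$ with $u_e$ supported on the active part of $e$. The same identity on the infinite grid shows that the $G_e$ terms sum to at least $(Du,u)$. Each unknown lies in four patches, so by Cauchy--Schwarz the $Z_e$ terms sum to at least $(Z_ku,u)$. For the upper bound, take $u_e=R_eu/4$.
\end{proof}

The MAC matrix and the BSR matrix are
\[
\mathcal L_k=\begin{pmatrix}\epsilon A_k&\tau B^T\\ \tau B&-\tau/\lambda\end{pmatrix},\qquad
\mathcal M_k=\begin{pmatrix}\epsilon D_k&\tau B^T\\ \tau B&-\tau/\lambda\end{pmatrix}.
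\]
One relaxation step is $y\leftarrow y+\omega\mathcal M_k^{-1}(b-\mathcal L_ky)$, where $0<\omega\le1$. It requires one sparse scalar Schur complement solve, which we take to be exact.

\subsection{The V-cycle}

We start from an iterate that satisfies the discrete pressure equation $p=\lambda Bu$, for example from zero. Relaxation preserves this equation, and by \eqref{eq:commute} so does the coarse-grid correction. We may therefore eliminate $p$. After division by $\epsilon$, the operators are
\[
K_k=A_k+\kappa B^TB,\qquad M_k=D_k+\kappa B^TB,\qquad S_k=I-\omega M_k^{-1}K_k,\qquad \kappa=1+\lambda/\epsilon.
\]
The Stokes case is $\kappa=\infty$. There all iterates lie in $V_k\cap\ker B$, and $K_k^{-1}$, $M_k^{-1}$ are the solution operators of $A_k$, $D_k$ on that subspace. The proofs below apply to it with the terms containing $\kappa$ omitted.

The V$(m,m)$-cycle has the error operator $E_J=I-X_JK_J$, where
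\begin{equation}\label{eq:rec}
X_k=(I-S_k^{2m})K_k^{-1}+S_k^mPX_{k-1}P^T(S_k^T)^m.
\end{equation}
On the coarsest level, $X_{k_0}=K_{k_0}^{-1}$. We allow $\Omega_{k_0}$ to be empty, in which case there is no coarse solve.

\section{Smoothing analysis}\label{sec:smooth}

For a frequency $(\theta_1,\theta_2)$, put
\[
s_i=\sin^2(\theta_i/2),\qquad c_i=1-s_i,\qquad s=s_1+s_2,\qquad r=s_1s_2.
\]
Then $0\le s\le2$ and $\max(0,s-1)\le r\le s^2/4$. The symbol of $A$ is $\widetilde A=4s/h_k^2$. For J-BSR, Q-BSR and V-BSR, respectively,
\begin{equation}\label{eq:symbols}
\widetilde Q\widetilde A=s,\qquad \tfrac43s\left(3-2s+\tfrac43r\right),\qquad s\left(2-s+\tfrac23r\right).
\end{equation}
These are nondecreasing in $r$. Setting $r=s^2/4$ shows that their maxima are $\gamma=2$, $16/9$ and $4/3$. Lemma \ref{lem:D} then gives
\begin{equation}\label{eq:KM}
A_k\le\gamma D_k,\qquad K_k\le\gamma M_k,\qquad Q_k\le h_k^2I.
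\end{equation}
We write $t=\omega\widetilde Q\widetilde A$, and $\sigma=1-t$ for the symbol of the scalar smoother $I-\omega QA$.

\begin{definition}
The \emph{critical schemes} are Q-BSR with $\omega=3/4$ and V-BSR with $\omega=1$.
\end{definition}

For a critical scheme, $\sigma(0,\pi)=\sigma(\pi,0)=0$ and $0\le t\le4/3$. By \eqref{eq:KM}, the spectrum of $S_k$ lies in $[-1/3,1)$.

\begin{lemma}\label{lem:symbol}
Let $F(t)=(1-t)^2\left(1+\frac{3t}{2-t}\right)$. For a critical scheme and $s>0$,
\begin{equation}\label{eq:pointwise}
F(t)\le c_1c_2+\frac{5r}{2s}=1-s+r+\frac{5r}{2s}.
\end{equation}
\end{lemma}

\begin{proof}
We have $F(t)=2(1-t)^2(1+t)/(2-t)$. For both schemes, \eqref{eq:symbols} gives
\begin{align}
-(1-s)^2\le t-1&\le(1-s)(2s-1)&&\text{if }s\le1,\ r=0,\label{eq:end0}\\
(s-1)(1-2s/3)\le t-1&\le(s-1)(1-s/3)&&\text{if }s\ge1,\ r=s-1.\label{eq:end1}
\end{align}
The lower bounds hold for all admissible $r$, since $t$ increases with $r$.

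Suppose first that $t\le1$. Then $F\le2(1-t)/(2-t)$. If $s\le1$, then $t\ge s(2-s)\ge2s/(1+s)$, which gives $F\le1-s$. If $s\ge1$, then $1-t\le(s-1)/3\le r/3$, which gives $F\le2r/3\le5r/(2s)$.

For $1\le t\le4/3$ we have $F\le7(t-1)_+^2$. For fixed $s$, this bound is convex in $r$, while the right side of \eqref{eq:pointwise} is affine in $r$. It suffices to compare the two at the endpoints of the range of $r$.
\begin{itemize}
\item At $r=s^2/4$, the right side is $1-3s/8+s^2/4\ge55/64$, and $7(t-1)_+^2\le7/9$.
\item At $r=0$, \eqref{eq:end0} gives $(t-1)_+\le\min(1/8,1-s)$, so $7(t-1)_+^2\le1-s$.
\item At $r=s-1$, \eqref{eq:end1} gives $7(t-1)_+^2\le\frac73r(1-s/3)\le7r/(4s)$.\qedhere
\end{itemize}
\end{proof}

The operator $S_k$ is nonlocal, and it depends on $\kappa$ and on the domain. The next lemma controls it through a variational formula, tested with a local function that depends on neither.

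\begin{lemma}\label{lem:key}
For a critical scheme on the eroded hierarchy, and for $v\in V_{k-1}$,
\begin{equation}\label{eq:key}
\big(K_k\,3S_k^2(I+2S_k^2)^{-1}Pv,\,Pv\big)\le\|v\|_{K_{k-1}}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=Pv$ and $N=2M_k/\omega-K_k>0$. For $|\zeta|<1$,
\[
\frac{3\zeta^2}{1+2\zeta^2}a^2=\min_b\Big\{(a-b)^2+\frac{3\zeta^2}{1-\zeta^2}b^2\Big\}.
\]
We apply this in a $K_k$-orthonormal eigenbasis of $S_k$. For every $z\in V_k$, the left side of \eqref{eq:key} is then at most
\begin{equation}\label{eq:test}
\|w-z\|_{K_k}^2+3\|(M_k/\omega-K_k)z\|_{N^{-1}}^2.
\end{equation}

Choose $z=\omega QAw$, using the infinite-grid stencils. The functions $w$, $Aw$ and $z$ are supported on edges interior to $\Omega_{k-1}$ enlarged by $0$, $1$ and $2$ fine cells, respectively. The enlargement by three cells lies in $\Omega_k$. Hence every patch meeting the support of $Aw$ is fully active and has $Z_e=0$. It follows that $z\in V_k$ and
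\begin{equation}\label{eq:interior}
A_kw=Aw,\qquad Q_kAw=QAw,\qquad A_kz=Az.
\end{equation}
In particular, $(M_k/\omega-K_k)z=A(w-z)+\kappa(1/\omega-1)B^TBz$.

By Lemma \ref{lem:D}, on $V_k$ we have
\[
N\ge(2D/\omega-A)+\kappa(2/\omega-1)B^TB.
\]
Insert this in $\|g\|_{N^{-1}}^2=\sup_{\phi\in V_k}\{2(g,\phi)-(N\phi,\phi)\}$, and maximize the two parts separately over all $\phi$ on the infinite grid. The result is
\[
\|(M_k/\omega-K_k)z\|_{N^{-1}}^2\le\|A(w-z)\|^2_{(2D/\omega-A)^{-1}}+\kappa\frac{(1/\omega-1)^2}{2/\omega-1}\|Bz\|^2.
\]
The last fraction equals $1/15$ or $0$. Convolutions commute with $B$, so $Bz$ is obtained from $Bw$ by the multiplier $t$. In particular, $Bz=0$ in the Stokes case. The symbol of $2D/\omega-A$ is $\widetilde A(2-t)/t$. Identifying multipliers with their symbols, we bound \eqref{eq:test} by
\begin{equation}\label{eq:two}
\big(\widetilde AF(t)w,w\big)+\kappa\big([(1-t)^2+t^2/5]Bw,Bw\big).
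\end{equation}
The square bracket is at most $1$ for $0\le t\le5/3$. By \eqref{eq:commute}, the second term is at most $\kappa\|Bv\|^2$.

On the first component, the squared modulus of the symbol of $P$ is $c_1^2c_2$. The four harmonics of a frequency arise from the exchanges $s_i\leftrightarrow c_i$. Put $x=s_1c_1$ and $y=s_2c_2$, so that $x,y\le1/4$. Summing over the harmonics and using Lemma \ref{lem:symbol}, we get
\begin{align*}
\sum c_1^2c_2\,sF(t)&\le\sum c_1^3c_2^2(s_1+s_2)+\tfrac52\sum c_1^2s_1c_2s_2\\
&=x(1-2x)(1-2y)+(1-3x)y+5xy\\
&=x+y-2x^2(1-2y)\le x+y.
\end{align*}
The coarse Laplacian has the symbol $4(x+y)/h_k^2$, and the second component is symmetric to the first. So the first term of \eqref{eq:two} is at most $(Av,v)\le(A_{k-1}v,v)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider the V(1,1)-cycle with a critical scheme on the eroded hierarchy. For every grid domain, every coarsest level and every $\kappa\in[1,\infty]$,
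\[
0<X_J\le\tfrac32K_J^{-1}.
\]
Thus the spectrum of $E_J$ lies in $[-1/2,1)$, and the cycle converges.
\end{theorem}

\begin{proof}
Lemma \ref{lem:key} says that $\sqrt3\,S_k(I+2S_k^2)^{-1/2}P$ has norm at most one between the energy norms. So does its adjoint, and therefore
\[
3S_kPK_{k-1}^{-1}P^TS_k^T\le(I+2S_k^2)K_k^{-1}.
\]
If $0\le X_{k-1}\le\frac32K_{k-1}^{-1}$, then \eqref{eq:rec} gives
\[
0<(I-S_k^2)K_k^{-1}\le X_k\le\big(I-S_k^2+\tfrac12(I+2S_k^2)\big)K_k^{-1}=\tfrac32K_k^{-1}.\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We now bound $X_J$ from below. Let $d(x)=\dist(x,\Omega^c)$ and $d_{\max}=\max d$, so that $d_{\max}\ge h/2$.

\begin{definition}
Let $\eta$ be the largest number in $(0,1]$ such that every component of $\Omega^c$ has diameter at least $\eta d_{\max}$, and distinct components are at least $\eta d_{\max}$ apart. The \emph{inf-sup constant} $\beta$ is the largest number in $(0,1]$ such that each $u\in V_J$ admits $u'\in V_J$ with $Bu'=Bu$ and $\beta\|u'\|_{A_J}\le\|Bu\|$.
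\end{definition}

The number $\eta$ depends only on the set $\Omega$. If $\Omega$ has \emph{no holes}, meaning that $\Omega^c$ is connected, then $\eta=1$. In this section $\delta=\eta d_{\max}$, and $\lesssim$ hides constants that depend only on $\eta$. For functions on $\mathbb R^2$, $\|\cdot\|$ is the $L^2$ norm and $|\cdot|_j$ is the $H^j$ seminorm.

We use two inequalities. The first is Ancona's Hardy inequality \cite{Anc}: if $O\subsetneq\mathbb R^2$ is a simply connected domain and $g\in H_0^1(O)$, then
\begin{equation}\label{eq:ancona}
\int_O\frac{g^2}{\dist(x,\partial O)^2}\le16\int_O|\nabla g|^2.
\end{equation}
The second is elementary. If a Lipschitz function $g$ on a square $T$ of side $b$ vanishes on a connected subset of diameter $a$, then
\begin{equation}\label{eq:poincare}
\|g\|_{L^2(T)}^2\le C(b^3/a)\|\nabla g\|_{L^2(T)}^2.
\end{equation}
Indeed, $g$ has a zero on every line of an axis-parallel strip of width at least $a/2$. Its norm on the strip is thus at most $b\|\nabla g\|_{L^2(T)}$, and the usual Poincar\'e inequality on $T$ gives \eqref{eq:poincare}.

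Let $I_kU$ be the vector of edge averages of the normal component of a field $U$. Then $BI_kU$ consists of the cell averages of $\dv U$, and $\|I_kU\|\lesssim\|U\|+h_k|U|_1$.

\begin{lemma}\label{lem:hardy}
Let $u\in V_J$, and let $U$ be the lowest-order Raviart--Thomas field with $I_JU=u$. Then
\[
\int\min(|\xi|^2,h^{-2})|\widehat U(\xi)|^2\,d\xi+\int\frac{|U|^2}{(d+h)^2}\,dx\lesssim\|u\|_{A_J}^2.
\]
\end{lemma}

\begin{proof}
We treat the first component. Let $g$ be the bilinear interpolant of $u_1$ on the lattice of midpoints of vertical edges. Then $|g|_1+h^{-1}\|U_1-g\|\lesssim\|u\|_{A_J}$, which bounds the first integral.

Let $\Gamma$ consist of the horizontal midlines of all cells of $\Omega^c$, together with the segments joining vertically adjacent endpoints of these midlines. Then $g=0$ on $\Gamma$, and $\dist(x,\Gamma)\le d(x)+h/2$. It remains to bound $\int g^2/\dist(x,\Gamma)^2$.

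The midlines of two touching cells are connected in $\Gamma$. Hence every component of $\Gamma$ has diameter at least $\delta/2$, and every square of side $10d_{\max}$ contains a connected piece of $\Gamma$ of diameter at least $\delta/4$. Tiling the plane and using \eqref{eq:poincare}, we obtain $\|g\|\lesssim\delta|g|_1$.

Choose a partition $\sum_j\chi_j^2=1$ with bounded overlap and $|\nabla\chi_j|\lesssim1/\delta$, subordinate to open discs $O_j$ of diameter $\delta/4$. No component of $\Gamma$ fits in $O_j$, so $\Gamma\cup O_j^c$ is connected. The components of $O_j\setminus\Gamma$ are therefore simply connected, and \eqref{eq:ancona} gives
\[
\int\frac{g^2}{\dist(x,\Gamma)^2}\le16\sum_j|\chi_jg|_1^2\lesssim|g|_1^2+\delta^{-2}\|g\|^2\lesssim|g|_1^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
Let $u$ and $U$ be as in Lemma \ref{lem:hardy}. Let $\mu\ge1$ and $\ell_k=\mu h_k$. There are smooth fields $U_k$, $k<J$, supported in $\{d\ge7\ell_k\}$, such that
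\begin{equation}\label{eq:approx}
|U_{J-1}|_1^2+\sum_{k<J}\big(\ell_k^{-2}\|U-U_k\|^2+\ell_k^2|U_k|_2^2\big)\lesssim\|u\|_{A_J}^2.
\end{equation}
If $Bu=0$, they can be chosen with $\dv U_k=0$.
\end{lemma}

\begin{proof}
If $\ell_k>\delta/20$, put $U_k=0$. These levels contribute $\lesssim\delta^{-2}\|U\|^2$, which Lemma \ref{lem:hardy} bounds because $d+h\le3d_{\max}$.

For the other levels, let $\varphi_k$ be a fixed even mollifier scaled to radius $\ell_k$, and let $L_k=\{d\le8\ell_k\}$. We put $U_k=\varphi_k*U-Y_k$, where in general
\[
Y_k=\varphi_k*(1_{L_k}U).
\]
If $Bu=0$, then $U=\curl\Psi$ with $\Psi$ continuous and piecewise bilinear, and $\Psi$ equals a constant $\Psi_i$ on each component $F_i$ of $\Omega^c$. The set $L_k$ is the disjoint union of the $8\ell_k$-neighborhoods of the $F_i$. Let $\psi_k=\Psi-\Psi_i$ on the neighborhood of $F_i$, and $\psi_k=0$ outside $L_k$. In this case we take instead
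\[
Y_k=\curl(\varphi_k*\psi_k).
\]
Both choices make $U_k$ vanish where $d<7\ell_k$, and the second gives $\dv U_k=0$.

To estimate $\psi_k$, cover $L_k$ by the squares of side $18\ell_k$ centered at a maximal $\ell_k$-separated subset of $\Omega^c$. They have bounded overlap and lie in $\{d\le13\ell_k\}$. A square centered on $F_i$ contains a connected piece of $F_i$ of diameter at least $9\ell_k$. Applying \eqref{eq:poincare} to $\Psi-\Psi_i$ gives $\|\psi_k\|\lesssim\ell_k\|U\|_{L^2(d\le13\ell_k)}$. So in both cases
\[
|Y_k|_j\lesssim\ell_k^{-j}\|U\|_{L^2(d\le13\ell_k)},\qquad j=0,1,2.
\]
The $\ell_k$ form a geometric sequence with $\ell_k\ge h$. Hence $\sum_k\ell_k^{-2}1_{\{d\le13\ell_k\}}\lesssim(d+h)^{-2}$, and Lemma \ref{lem:hardy} bounds the contribution of the $Y_k$ to \eqref{eq:approx}.

Finally, $|1-\widehat\varphi_k(\xi)|\lesssim\min(1,\ell_k^2|\xi|^2)$, and $\widehat\varphi_k$ decays rapidly in $\ell_k|\xi|$. Summing geometric series gives
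\[
|\xi|^2|\widehat\varphi_{J-1}|^2+\sum_{k<J}\big(\ell_k^{-2}|1-\widehat\varphi_k|^2+\ell_k^2|\xi|^4|\widehat\varphi_k|^2\big)\lesssim\min(|\xi|^2,h^{-2}).
\]
Plancherel's theorem and Lemma \ref{lem:hardy} now bound the contribution of $\varphi_k*U$.
\end{proof}

By \eqref{eq:inside}, we have $I_kU_k\in V_k$ and $I_kU_{k-1}\in V_k$. The next lemma shows that $S_kP$ is second-order accurate, although $P$ is only first-order accurate.

\begin{lemma}\label{lem:cons}
Let $W$ be a smooth, compactly supported field with $I_{k-1}W\in V_{k-1}$ and $I_kW\in V_k$. For a critical scheme on the eroded hierarchy,
\[
\|I_kW-S_kPI_{k-1}W\|_{M_k}\lesssim h_k\big(|W|_2+\kappa|\dv W|_1\big).
\]
For $\kappa=\infty$, we assume $\dv W=0$ and omit the last term.
\end{lemma}

\begin{proof}
Put $a=I_kW$, $w=PI_{k-1}W$ and $e=a-(I-\omega QA)w$. By \eqref{eq:interior},
\[
M_k(a-S_kw)=D_ke+\kappa B^TB(a-w)+\omega\kappa B^TBw.
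\]
Taking $M_k^{-1}$-norms, and using Lemma \ref{lem:D} and $M_k^{-1}\le Q_k\le h_k^2I$, we find
\[
\|a-S_kw\|_{M_k}\lesssim h_k^{-1}\|e\|+\sqrt\kappa\,\|B(a-w)\|+\kappa h_k\|B^TBw\|.
\]
The functions $Ba$ and $Bw$ are the fine and coarse cell averages of $\dv W$. Thus $\|B(a-w)\|+h_k\|B^TBw\|\lesssim h_k|\dv W|_1$.

Each entry of $e$ is a linear functional of $W$ on a square of side $O(h_k)$. If $W$ is affine there, then $w_1=a_1\pm\frac12h_k\partial_yW_1$, with the sign alternating from row to row. The stencil $I-\omega QA$ reproduces $a_1$ and multiplies the alternating part by $\sigma(0,\pi)=0$. The second component is similar. So the functional vanishes on affine fields, and the Bramble--Hilbert lemma gives $\|e\|\lesssim h_k^2|W|_2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider the V(1,1)-cycle with a critical scheme and exact Schur complement solves, on the eroded hierarchy of a grid domain, with any coarsest level. Let $\Lambda=\min(\kappa,\beta^{-2})$ if $\kappa<\infty$, and $\Lambda=1$ if $\kappa=\infty$. There is $c>0$, depending only on $\eta$, such that
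\[
\frac c\Lambda K_J^{-1}\le X_J\le\frac32K_J^{-1},\qquad\|E_J\|_{K_J}\le\max\Big(\frac12,\,1-\frac c\Lambda\Big).
\]
In particular:
\begin{itemize}
\item On a fixed connected Lipschitz grid domain, $\|E_J\|_{K_J}\le\rho_\Omega<1$ for all $J$, $\lambda$ and $\epsilon$.
\item For the Stokes system there is an absolute constant $\rho_*<1$ such that $\|E_J\|_{A_J}\le\rho_*$ on every grid domain without holes.
\end{itemize}
\end{theorem}

\begin{proof}
Only the lower bound on $X_J$ is left. We may assume that $\Omega_{k_0}$ is empty. Indeed, by Theorem \ref{thm:upper} an exact coarse solve is at least $2/3$ times the cycle it replaces, and \eqref{eq:rec} preserves this comparison.

Given $u\in V_J$, with $Bu=0$ if $\kappa=\infty$, we construct $u_k\in V_k$ with $u_J=u$ and
\begin{equation}\label{eq:chain}
\sum_{k_0<k\le J}\|u_k-S_kPu_{k-1}\|_{M_k}^2\lesssim\Lambda\|u\|_{K_J}^2.
\end{equation}
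This suffices. For a load $f$, put $f_J=f$ and $f_{k-1}=P^TS_k^Tf_k$. Since $(I-S_k^2)K_k^{-1}=\omega(I+S_k)M_k^{-1}\ge\frac12M_k^{-1}$, the recursion \eqref{eq:rec} and a telescoping sum give
\[
(X_Jf,f)\ge\frac12\sum_k\|f_k\|_{M_k^{-1}}^2,\qquad(f,u)=\sum_k(f_k,u_k-S_kPu_{k-1}).
\]
With $u=K_J^{-1}f$, Cauchy--Schwarz and \eqref{eq:chain} yield $(K_J^{-1}f,f)\lesssim\Lambda(X_Jf,f)$.

If $Bu=0$, apply the divergence-free version of Lemma \ref{lem:approx} with $\mu=1$. Otherwise apply the general version with $\mu=\sqrt\kappa$. Put $u_k=I_kU_k$ for $k<J$. In both cases Lemma \ref{lem:cons} gives
\[
\|I_kU_{k-1}-S_kPu_{k-1}\|_{M_k}^2\lesssim\mu^4h_k^2|U_{k-1}|_2^2=\mu^2\ell_k^2|U_{k-1}|_2^2.
\]
For $k<J$ and $W=U_k-U_{k-1}$, the inequality $|W|_1^2\lesssim\|W\|\,|W|_2$ gives
\[
\|u_k-I_kU_{k-1}\|_{M_k}^2\lesssim h_k^{-2}\|W\|^2+\mu^2|W|_1^2\lesssim\mu^2\big(\ell_k^{-2}\|W\|^2+\ell_k^2|W|_2^2\big).
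\]
On the finest level, the Raviart--Thomas interpolation estimate gives $\|u-I_JU_{J-1}\|\lesssim\|U-U_{J-1}\|+h|U_{J-1}|_1$. Since $\|Bu\|\le\|u\|_{A_J}$, it follows that
\[
\|u-I_JU_{J-1}\|_{M_J}^2\lesssim\mu^2\big(\ell_{J-1}^{-2}\|U-U_{J-1}\|^2+|U_{J-1}|_1^2+\|u\|_{A_J}^2\big).
\]
By \eqref{eq:approx}, the left side of \eqref{eq:chain} is therefore $\lesssim\mu^2\|u\|_{A_J}^2$. This proves \eqref{eq:chain} for $\kappa=\infty$, and for finite $\kappa$ with the factor $\kappa$ in place of $\Lambda$.

To get the factor $\beta^{-2}$, write $u=(u-u')+u'$, with $u'$ as in the definition of $\beta$. The first summand is divergence free. Adding the sequences of the two summands gives the bound
\[
\|u-u'\|_{A_J}^2+\kappa\|u'\|_{A_J}^2\le2\|u\|_{A_J}^2+(2+\kappa)\beta^{-2}\|Bu\|^2\le3\beta^{-2}\|u\|_{K_J}^2.
\]
This completes the proof of \eqref{eq:chain}.

On a fixed connected Lipschitz domain, $\eta$ is fixed, and the divergence has a bounded right inverse from mean-zero $L^2$ functions to $H_0^1(\Omega)^2$. Apply $I_J$ to the preimage of $Bu$. The standard bound $\|I_JW\|_{A_J}\le C|W|_1$ for $W\in H_0^1(\Omega)^2$ shows that $\beta$ is bounded below independently of $J$. This gives the first item. In the second, $\eta=\Lambda=1$.
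\end{proof}

\section{Other damping parameters}\label{sec:div}

By \eqref{eq:symbols}, $\sigma(0,\pi)$ equals $1-\omega$ for J-BSR and V-BSR, and $1-4\omega/3$ for Q-BSR. It vanishes only for the critical schemes and for undamped J-BSR. We leave the latter aside, since its smoothing factor is $1$. In all other cases each level leaves a sawtooth that the finer levels never remove.

\begin{theorem}\label{thm:div}
Let $\Omega=(0,1)^2$, with either the eroded hierarchy or $\Omega_k=\Omega$ on all levels, and fix the coarsest level. Take any of the three schemes, with exact Schur complement solves, $0<\omega\le1$ and $\sigma(0,\pi)\ne0$. For each $m\ge1$ there are $c>0$ and $J_0$, independent of $\kappa\in[1,\infty]$, such that the V$(m,m)$-cycle has spectral radius
\[
\rho(E_J)\ge cJ\qquad\text{for }J\ge J_0.
\]
\end{theorem}

\begin{proof}
On level $i$, write $\|f\|_*=\|f\|_{K_i^{-1}}$, so that $\|f\|_*\le\|f\|_{A_i^{-1}}\le C\|f\|$. By \eqref{eq:KM}, $S_i^T$ does not increase this norm. Prolongation preserves the energy of normal differences and of the divergence. It at most doubles the energy of tangential differences, including the wall terms. Hence $\|P^Tf\|_*\le\sqrt2\|f\|_*$.

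Fix $0\ne\chi\in C_c^\infty((1/4,3/4)^2)$. We work on levels $i\ge k$, where $k>k_0$ is so large that all stencils near the support of $\chi$ are the interior ones. Constants denoted by $C$ do not depend on $i,j,k,J$ or $\kappa$. Let $\partial_y^h$ be the centered difference quotient over one cell. For $i\ge j$, put $\alpha=\pi h_i/h_j$ and define, on level $i$,
\[
g_j^i=-\frac{h_i\cos(\pi y/h_j)}{2h_j\sin(\alpha/2)},\qquad
f_j^i=(\chi\,\partial_y^hg_j^i,\,0)=\big(h_j^{-1}\chi\sin(\pi y/h_j),\,0\big),\qquad b^i=(\partial_y\chi,\,0).
\]
Note that $|g_j^i|\le1/2$. We follow the loads $f_j^J$ down the hierarchy.

\emph{Stencils.} Summation by parts in $y$ shows that $\|(\zeta\sin(\pi y/h_j+\vartheta),0)\|_*\le C_\zeta h_j$ on every level $i\ge j$, for any phase $\vartheta$ and any smooth $\zeta$ supported with $\chi$. Let $T$ be a fixed finite stencil that is even in $y$. By Taylor expansion of $\chi$, the difference $Tf_j^i-\widetilde T(0,\alpha)f_j^i$ is $h_i/h_j$ times a sum of such oscillating terms, plus $O(h_i^2/h_j)$. Therefore
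\begin{equation}\label{eq:stencil}
\|Tf_j^i-\widetilde T(0,\alpha)f_j^i\|\le C,\qquad\|Tf_j^i-\widetilde T(0,\alpha)f_j^i\|_*\le Ch_i.
\end{equation}

\emph{Restriction.} The same expansion applies to $P^T$ when $i>j$. When $i=j$, the sine equals $+1$ and $-1$ on the lower and upper fine rows of each coarse cell, so $P^T$ takes a difference quotient of $\chi$. Up to errors of size $Ch_i$ in $\|\cdot\|_*$, we get
\begin{equation}\label{eq:restrict}
P^Tf_j^i\approx\cos(\alpha/2)f_j^{i-1}\quad(i>j),\qquad P^Tf_i^i\approx-\tfrac12b^{i-1},\qquad P^Tb^i\approx b^{i-1}.
\end{equation}

\emph{Relaxation.} The load $f=f_j^i$ differs by $O(1)$ from the discrete curl of $\chi g_j^i$. Using \eqref{eq:stencil} with $T=h_i^{-2}Q$, we can write $Qf=z+e$ with $Bz=0$ and $\|e\|\le Ch_i^2$. Since $M_iz=D_iz$ and $K_iz=A_iz$,
\[
S_i^Tf-(I-\omega AQ)f=\omega(A_ie-K_iM_i^{-1}D_ie).
\]
By \eqref{eq:KM}, the right side has $*$-norm at most $C\|e\|_{D_i}\le Ch_i$. Also $\|S_i^Tb^i-b^i\|_*\le C\|b^i\|_{Q_i}\le Ch_i$. With \eqref{eq:stencil} for $T=I-\omega AQ$, we obtain, again up to errors of size $Ch_i$,
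\begin{equation}\label{eq:relax}
S_i^Tf_j^i\approx\sigma(0,\alpha)f_j^i,\qquad S_i^Tb^i\approx b^i.
\end{equation}

\emph{All levels.} Let $H=P^T(S_{k+1}^T)^m\cdots P^T(S_J^T)^m$. The scalar factors in \eqref{eq:restrict} and \eqref{eq:relax} have modulus at most one, and an error made on level $i$ is amplified by at most $2^{(i-k)/2}$. For $k<j\le J$, it follows that
\[
\big\|Hf_j^J+\tfrac12a_{J-j}b^k\big\|_*\le C\sum_{i>k}2^{(i-k)/2}h_i\le Ch_k,
\]
where
\[
a_n=\sigma(0,\pi)^m\prod_{l=1}^n\cos(2^{-l-1}\pi)\,\sigma(0,2^{-l}\pi)^m.
\]
No factor vanishes. For J-BSR and V-BSR, $\sigma(0,\alpha)>0$ when $\alpha<\pi$. For Q-BSR, $\sigma(0,\pi/2)=\sigma(0,\pi)$, and $\sigma(0,\alpha)\ge1-4\sin^2(\alpha/2)>0$ when $\alpha\le\pi/4$. The factors are $1-O(4^{-l})$, so $|a_n|\ge a>0$ for all $n$.

Testing $b^k$ with the discrete curl of $\chi$ shows that $\|b^k\|_*\ge c_0>0$ for large $k$, uniformly in $\kappa$. Now fix $k$ so large that $Ch_k\le ac_0/4$, and put
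\[
f=\sum_{j=k+1}^J\operatorname{sign}(a_{J-j})f_j^J.
\]
Then $\|Hf\|_*\ge(J-k)ac_0/4$. The $g_j^J$ are bounded and mutually orthogonal on the grid points $0\le y<1$. One summation by parts therefore gives $\|f\|_*^2\le CJ$.

The eigenvalues of $\omega M_k^{-1}K_k$ lie in $[h_k^2/C,\omega\gamma]$, and $\omega\gamma<2$. Hence $X_k\ge(I-S_k^{2m})K_k^{-1}\ge c_1K_k^{-1}$, with $c_1>0$ independent of $J$ and $\kappa$. By \eqref{eq:rec}, $X_J\ge H^TX_kH$. Thus
\[
\lambda_{\max}(X_JK_J)\ge\frac{c_1\|Hf\|_*^2}{\|f\|_*^2}\ge c_2\frac{(J-k)^2}{J},
\]
with $c_2>0$, and the theorem follows.
\end{proof}

For V-BSR with $\omega=24/25$, this lower bound contains the factor $\sigma(0,\pi)^{2m}=25^{-2m}$. It describes very fine grids, and it does not conflict with the inexact experiments of \cite{HL}, which have $h\ge1/256$.

\section{Conclusions}\label{sec:concl}

For the rediscretized MAC V-cycle with lowest-order transfers and exact Braess--Sarazin relaxation, the damping has to satisfy $\sigma(0,\pi)=0$. The LFA-optimal damping meets this condition for the mass scheme. For the Vanka scheme, it must be changed from $24/25$ to $1$. With these two choices and eroded coarse grids, one pre- and one post-smoothing step give convergence on every planar grid domain. The rate is independent of the meshsize and the Lam\'e constants on a fixed Lipschitz grid domain. In the Stokes limit, it is uniform over all grid domains without holes.

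Several questions remain. The constant $c$ in Theorem \ref{thm:main} is not explicit, and we have not measured numerically what erosion costs in convergence speed. We have not proved V(1,1) convergence of the critical schemes on the uneroded hierarchy of the square, because the test function in Lemma \ref{lem:key} would then cross the wall. Inexact Schur complement solves, non-uniform grids and three dimensions are also not covered.

\begin{thebibliography}{99}\small
\bibitem{Anc} A. Ancona. On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$. \emph{J. London Math. Soc.}, 34:274--290, 1986.
\bibitem{BS} D. Braess and R. Sarazin. An efficient smoother for the Stokes problem. \emph{Appl. Numer. Math.}, 23:3--19, 1997.
\bibitem{BEPS} J. H. Bramble, R. E. Ewing, J. E. Pasciak, and J. Shen. The analysis of multigrid algorithms for cell centered finite difference methods. \emph{Adv. Comput. Math.}, 5:15--29, 1996.
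\bibitem{BPX} J. H. Bramble, J. E. Pasciak, and J. Xu. The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms. \emph{Math. Comp.}, 56:1--34, 1991.
\bibitem{Chen} L. Chen. Multigrid methods for constrained minimization problems and application to saddle point problems. arXiv:1601.04091, 2016.
\bibitem{GH} C. Greif and Y. He. A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation. \emph{Numer. Linear Algebra Appl.}, 30:e2500, 2023.
\bibitem{HL} Y. He and Y. Li. Parameter-robust Braess-Sarazin-type smoothers for linear elasticity problems. arXiv:2204.10462, 2022.
\bibitem{HKXZ} Q. Hong, J. Kraus, J. Xu, and L. Zikatanov. A robust multigrid method for discontinuous Galerkin discretizations of Stokes and linear elasticity equations. \emph{Numer. Math.}, 132:23--49, 2016.
\bibitem{KM} G. Kanschat and Y. Mao. Multigrid methods for $H^{\rm div}$-conforming discontinuous Galerkin methods for the Stokes equations. arXiv:1501.06021, 2015.
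\bibitem{KY} R. Kornhuber and H. Yserentant. Multilevel methods for elliptic problems on domains not resolved by the coarse grid. \emph{Contemp. Math.}, 180:49--60, 1994.
\bibitem{Kwak} D. Y. Kwak. V-cycle multigrid for cell-centered finite differences. \emph{SIAM J. Sci. Comput.}, 21:552--564, 1999.
\bibitem{RS} H. Rui and M. Sun. A locking-free finite difference method on staggered grids for linear elasticity problems. \emph{Comput. Math. Appl.}, 76:1301--1320, 2018.
\bibitem{Sch} J. Sch\"oberl. Multigrid methods for a parameter dependent problem in primal variables. \emph{Numer. Math.}, 84:97--119, 1999.
\bibitem{TS} Y. Tao and E. Sifakis. A symmetric multigrid-preconditioned Krylov subspace solver for Stokes equations. arXiv:2312.10615, 2023.
\bibitem{VMB} P. Van\v ek, J. Mandel, and M. Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. \emph{Computing}, 56:179--196, 1996.
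\bibitem{Wie} C. Wieners. Robust multigrid methods for nearly incompressible elasticity. \emph{Computing}, 64:289--306, 2000.
\bibitem{Wong} M. H. Wong. The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations. arXiv:2607.23391, 2026.
\end{thebibliography}

\end{document}
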